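# Recognizing well–posed vector optimization problems: complexity and the number of criteria

Claude

*Autonomous unpublished manuscript*

We determine how hard it is to decide whether a Pareto minimization problem with $m\ge2$ criteria is well–posed in the senses introduced by Bednarczuk. For bounded mixed–binary linear problems, well–posedness is $\mathbf\Pi_2^p$–complete for every $m\ge2$. Weak well–posedness is $\mathbf\Pi_2^p$–complete for $m=2$ and $\mathbf\Pi_3^p$–complete for $m\ge3$. The containment property is $\mathbf\Pi_2^p$–complete for $m=2,3$ and $\mathbf\Pi_3^p$–complete for $m\ge4$. Strong domination and stability under perturbations of the objective are classified as well. For bounded linear problems, containment is decidable in polynomial time if $m=2$ and is coNP–complete if $m\ge3$. With three linear criteria and no binary variables, a single second–order cone constraint makes well–posedness and weak well–posedness coNP–hard.

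## 1. Introduction

A continuous scalar function on a compact set always defines a well–posed problem, in the sense that its minimizing sequences approach the solution set. With several criteria this can fail. Bednarczuk 1994 introduced three notions of well–posedness and used them, together with the containment property and a one–sided continuity of minimal points, as hypotheses of stability theorems. We ask how hard it is to check these hypotheses from the data of a problem, and whether the weaker ones are easier to check.

Sufficient conditions for well–posedness of vector problems were given by Deng 2003 and Miglierina, Molho 2003. The various definitions are compared in Miglierina, Molho, Rocca 2005 and Bednarczuk 2007, and Rocca 2021 studies genericity. Stability criteria for pure integer problems can be found in Emelichev, Girlich, Nikulin, Podkopaev 2002.

On the complexity side, the closest question is that of Ahmadi, Zhang 2020, who proved that the usual hypotheses of scalar existence theorems are hard to test. Pareto efficiency is known to lead to the second level of the polynomial hierarchy in fair division, see Bouveret, Lang 2008. Higher levels occur in multilevel optimization, where they reflect the number of decision stages, see Jeroslow 1985, Sugishita, Carvalho 2026 and Grüne, Johannes, Orlin, Wulf 2026. To our knowledge, the complexity of Bednarczuk's properties has not been studied.

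For bounded mixed–binary linear problems we prove that each property below is complete for the class indicated (Theorem 5.7).

| Property | $m=2$ | $m=3$ | $m\ge4$ |
|---|---|---|---|
| well–posedness; strong domination | $\mathbf\Pi_2^p$ | $\mathbf\Pi_2^p$ | $\mathbf\Pi_2^p$ |
| containment; weak well–posedness in the objective space | $\mathbf\Pi_2^p$ | $\mathbf\Pi_2^p$ | $\mathbf\Pi_3^p$ |
| weak well–posedness; upper Hausdorff continuity of solutions; $(-\mathcal K)$–upper Hausdorff continuity of minimal points | $\mathbf\Pi_2^p$ | $\mathbf\Pi_3^p$ | $\mathbf\Pi_3^p$ |

Thus weakening a hypothesis can make it harder to check, and the level depends on the number of criteria. The thresholds have a geometric source. Below them, the absence of minimal points near a given point is always caused by at most six of the exponentially many polytopes that form the image (Proposition 4.1). Linear and convex problems are treated in Section 6.

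Throughout, $\mathcal K=R^m_+$, $e=(1,\dots,1)$, and $\|\cdot\|$ is the maximum norm. We write $y\preceq y'$ if $y'-y\in\mathcal K$. The point $y$ **dominates** $y'$ if moreover $y\ne y'$, and **strictly dominates** it if $y'-y\in\mathrm{int}\,\mathcal K$. An **antichain** is a set in which no point dominates another. Any hyperplane with a strictly positive normal is an antichain.

Let $A_0\subset R^n$ be nonempty and compact, let $f:A_0\to R^m$ be continuous, and put $A=f(A_0)$. We consider the problem

$$(P)\qquad \mathcal K-\text{minimize } f \text{ on } A_0 .$$

By $Min$ (respectively, $WMin$) we denote the set of points of $A$ that are not dominated (not strictly dominated) by a point of $A$. Their preimages under $f$ are $S$ and $WS$. The sets $WMin$ and $WS$ are closed. By compactness, the domination property $A\subset Min+\mathcal K$ holds.

The classes of the polynomial hierarchy are denoted by $\mathbf\Sigma_k^p$ and $\mathbf\Pi_k^p$. Hardness refers to polynomial–time many–one reductions.

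## 2. Well–posedness, domination and stability

A multifunction $F$ is **upper continuous** at $0$ if every open set containing $F(0)$ contains $F(u)$ for all $u$ near $0$. It is **upper Hausdorff continuous** (u.H.c.) at $0$ if, for every $0$–neighbourhood $V$, we have $F(u)\subset F(0)+V$ for $u$ near $0$. It is **$(-\mathcal K)$–u.H.c.** if the same holds with $F(0)+V-\mathcal K$ in place of $F(0)+V$.

For $\varepsilon\in\mathcal K$ put

$$\tilde\Pi(\varepsilon)=A\cap(Min+\varepsilon-\mathcal K),\qquad \Pi(\varepsilon)=f^{-1}(\tilde\Pi(\varepsilon)).$$

DEFINITION 2.1 (Bednarczuk 1994) *The problem $(P)$*

- *is* **well–posed** (WP) *if $\Pi$ is upper continuous at $0$;*
- *is* **weakly well–posed** (WWP) *if $\Pi$ is u.H.c. at $0$;*
- *is* **weakly well–posed in the objective space** (OWP) *if $\tilde\Pi$ is u.H.c. at $0$;*
- *has the* **containment property** (CP) *if for every $0$–neighbourhood $W$ there is a $0$–neighbourhood $V$ with $[A\setminus(Min+W)]+V\subset Min+\mathcal K$;*
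- *has the* **strong domination property** (SDP) *if $A\subset Min+\mathcal C$ for some closed convex cone $\mathcal C\subset\{0\}\cup\mathrm{int}\,\mathcal K$.*

The original definition of (SDP) contains a uniformity condition on $\mathcal C$, which is automatic in finite dimensions. Bednarczuk's remaining notion, $\eta$–well–posedness, always holds under our compactness assumption.

To discuss stability we perturb the objective. For $u\in C(A_0,R^m)$, with the uniform norm, let $\mathcal S(u)$ and $\mathcal P(u)$ be the sets of minimal solutions and of minimal points of $f+u$.

DEFINITION 2.2 *The problem $(P)$ has property* (HS) *if $\mathcal S$ is u.H.c. at $0$. It has property* (KP) *if $\mathcal P$ is $(-\mathcal K)$–u.H.c. at $0$.*

These are, respectively, the conclusion and the last hypothesis of Theorem 6.3 of Bednarczuk 1994, where the feasible set is perturbed instead.

The following reformulations are elementary and partly known, see Bednarczuk 2007. Put $L=f^{-1}(\mathrm{cl}\,Min-\mathcal K)$.

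PROPOSITION 2.3 *The following equivalences hold:*

$$\begin{aligned}
\text{(WP)}&\iff \mathrm{cl}\,Min\subset Min, &\qquad \text{(HS)}&\iff WS\subset\mathrm{cl}\,S,\\
\text{(WWP)}&\iff L\subset\mathrm{cl}\,S, & \text{(KP)}&\iff WMin\subset\mathrm{cl}\,Min-\mathcal K,\\
\text{(OWP)}&\iff A\cap(\mathrm{cl}\,Min-\mathcal K)\subset\mathrm{cl}\,Min, & \text{(CP)}&\iff WMin\subset\mathrm{cl}\,Min .
\end{aligned}$$

*Moreover,* (CP) *holds if and only if $\mathcal P$ is u.H.c. at $0$.*

PROOF. We have $\Pi(0)=S$ and $L\subset\Pi(te)$ for all $t>0$. If $x_k\in\Pi(\varepsilon_k)$ and $\varepsilon_k\to0$, then all cluster points of $(x_k)$ lie in $L$. Hence (WWP) means $L\subset\mathrm{cl}\,S$, and (WP) means $L\subset S$. The last inclusion holds exactly when $Min$ is closed. Taking for $f$ the identity on $A$ gives the criterion for (OWP).

If $x_k\in\mathcal S(u_k)$ and $u_k\to0$, then all cluster points of $(x_k)$ lie in $WS$. Conversely, let $x\in WS$ and $u_t=t\|\cdot-x\|e$ with $t>0$. Then $x\in\mathcal S(u_t)$ and $f(x)\in\mathcal P(u_t)$. This gives the criteria for (HS) and (KP). It also shows that $\mathcal P$ is u.H.c. exactly when $WMin\subset\mathrm{cl}\,Min$.

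No weakly minimal point is interior to $Min+\mathcal K$, so (CP) implies $WMin\subset\mathrm{cl}\,Min$. Conversely, assume this inclusion and let $W$ be an open $0$–neighbourhood. The compact set $A\setminus(Min+W)$ lies in the open set $A+\mathrm{int}\,\mathcal K=Min+\mathrm{int}\,\mathcal K$, and so does a uniform neighbourhood of it. ■

PROPOSITION 2.4 *If $A$ is a finite union of polytopes, then* (SDP) *holds if and only if $WMin=Min$.*

PROOF. Under (SDP) every nonminimal point of $A$ is strictly dominated.

Suppose that $WMin=Min$, and put $\psi(y)=\max\{t:\ y-te\in A+\mathcal K\}$. This function is a maximum of finitely many concave polyhedral functions. It is nonnegative on $A$, and its zeros in $A$ are the weakly minimal points.

The set $\{(y,\eta)\in A\times A:\ \eta\preceq y\}$ is a finite union of polytopes on each of which $\psi(y)$ is affine. At a vertex with $\psi(y)=0$ we have $y\in Min$, so $\eta=y$. Hence, for some $c>0$, the inequality

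$$\sum_j(y_j-\eta_j)\le c\,\psi(y)$$

holds at all the vertices, and therefore on the whole set.

Given $y\in A$, choose $\eta\in Min$ with $\eta\preceq y-\psi(y)e$. Then $y-\eta$ belongs to the cone $\mathcal C=\{w\in\mathcal K:\ \sum_jw_j\le c\,w_i\text{ for all } i\}$, which is as required. ■

REMARK 2.5 Since $L\subset WS$, the criteria give

$$\text{(WP)}\Rightarrow\text{(WWP)}\Rightarrow\text{(OWP)},\qquad \text{(HS)}\Rightarrow\text{(WWP)},\qquad \text{(CP)}\Rightarrow\text{(OWP)}.$$

The equality $WMin=Min$ implies all the properties in Proposition 2.3. None of the criteria changes when a component of $f$ is repeated. Hence hardness results pass from $m$ to $m+1$, and upper bounds pass from $m+1$ to $m$.

## 3. Mixed–binary problems and preliminary results

A **mixed–binary problem** is given by rational data $M,\beta,C$, with

$$A_0=\{x\in\{0,1\}^p\times[0,1]^q:\ Mx\le\beta\},\qquad f(x)=Cx .$$

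Instances with $A_0=\emptyset$ are counted as negative. Since nonemptiness is in NP, this does not affect the upper bounds, and we assume $A_0\neq\emptyset$.

For $z\in\{0,1\}^p$ let $F_z$ be the polytope of feasible points with binary part $z$. We call $Q_z=f(F_z)$ a **piece** of $A$.

PROPOSITION 3.1 *A mixed–binary problem satisfies* (WWP) *if and only if*

$$Q_z\cap(\mathrm{cl}\,Min-\mathcal K)\subset\mathrm{cl}\,(Q_z\cap Min)\quad\text{for all } z.$$

*It satisfies* (HS) *if and only if*

$$Q_z\cap WMin\subset\mathrm{cl}\,(Q_z\cap Min)\quad\text{for all } z.$$

*In particular, all seven properties depend only on the set of pieces.*

PROOF. It suffices to show that a point $x\in F_z$ lies in $\mathrm{cl}\,S$ if and only if $f(x)\in\mathrm{cl}\,(Q_z\cap Min)$. Necessity holds because feasible points near $x$ lie in $F_z$. Sufficiency follows from the error bound of Hoffman 1952, which provides $c$ such that $\mathrm{dist}(x,F_z\cap f^{-1}(w))\le c\|w-f(x)\|$ for all $w\in Q_z$. ■

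We use two standard facts on encoding sizes, see Schrijver 1986, Chapter 10.

(A) For a rational polyhedron, consider the size needed for each defining inequality and the size needed for each generating point or direction. Each is bounded by a polynomial in the other and the dimension.

(B) A solvable finite system of strict and nonstrict rational linear inequalities has a solution whose size is polynomial in the dimension and the largest size of an inequality.

Neither bound depends on the number of inequalities.

By (A), all the sets $Q_z$ and $Q_z+\mathcal K$ are defined by inequalities with integer coefficients of absolute value at most $H$, where $H=2^N$ and $N$ is a fixed polynomial in the size of the instance. Consider all affine functions on $R^m$ with such coefficients. A **cell** is a maximal set on which each of these functions has constant sign. The closure of a cell is obtained by relaxing its strict inequalities, so it is a union of cells.

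The set of points dominated by $Q_z$ is

$$D_z=Q_z+(\mathcal K\setminus\{0\}).$$

It arises from $Q_z+\mathcal K$ by removing the minimal points of $Q_z$, which form a union of faces of $Q_z$. Thus $D_z$ is a union of cells, and so is $Q_z+\mathrm{int}\,\mathcal K$. Consequently $Min$, $WMin$ and the sets

$$E_J=A\setminus\bigcup_{z\in J}D_z,\qquad J\subset\{0,1\}^p,$$

are unions of cells. Note that $Min\subset E_J$ for every $J$.

For a union of cells $E$ and a rational point $y$ we consider three **tests**:

$$T_1:\ y\in\mathrm{cl}\,E,\qquad T_2:\ y\in\mathrm{cl}\,(E\cap Q_z),\qquad T_3:\ y\in\mathrm{cl}\,E-\mathcal K .$$

LEMMA 3.2 *For $E=Min$ the three tests are in $\mathbf\Sigma_2^p$. For $E=E_J$, with $J$ listed in the input, they are in* NP.

PROOF. Let $d$ be the least common denominator of the coordinates of $y$, and put $\delta(y)=1/(2mHd)$. If one of our affine functions does not vanish at $y$, its absolute value there is at least $1/d$. It therefore keeps its sign within distance $\delta(y)$ of $y$. Hence, if $0<\|w-y\|\le\delta(y)$, the segment $(y,w]$ lies in a single cell.

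It follows that $T_1$ holds if and only if some $w\in E$ satisfies $\|w-y\|\le\delta(y)$. By (B), $w$ can be taken of polynomial size. The test $T_2$ is $T_1$ for $E\cap Q_z$. By (B) again, $T_3$ holds if and only if $T_1$ holds at some $y'\succeq y$ of polynomial size.

Given $z$, membership in $Q_z$, $D_z$ or $Q_z+\mathrm{int}\,\mathcal K$ is decided by linear programming. So membership in $A$ or $E_J$ is in NP. Membership in $Min$ or $WMin$ is the conjunction of an NP and a coNP condition. The assertion follows. ■

## 4. Domination by few pieces and upper bounds

If a test fails for some $E_J$, it fails for $Min$. For few criteria the converse holds with a set $J$ of bounded cardinality.

PROPOSITION 4.1 *Consider the test $T_1$ with $m=3$, or one of the tests $T_2,T_3$ with $m=2$. If it fails for $Min$, then it fails for some $E_J$ with $|J|\le6$.*

PROOF. *The test $T_1$, $m=3$.* Choose $\rho>0$ such that $\|\eta-y\|>\rho$ for all $\eta\in Min$. Let $\pi_i$ delete the $i$-th coordinate, and put

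$$U_{iz}=\pi_i\big(Q_z\cap\{w:\ w_i\le y_i-\rho\}\big)+R^2_+ .$$

Let $w\in A$ and $\|w-y\|<\rho$. A minimal point $\eta\preceq w$ must satisfy $\eta_i<y_i-\rho$ for some $i$. Hence $\pi_iw\in U_{iz}$ for some $i$ and $z$. Conversely, for such $w$, the relation $\pi_iw\in U_{iz}$ implies $w\in D_z$.

Fix $i$. Near $\pi_iy$, each polyhedron $U_{iz}$ is either empty or coincides with $\pi_iy$ plus a closed convex cone containing $R^2_+$. Such a cone is the whole plane, or a sector with polar angles in an interval $[\alpha,\alpha']$, where $-\pi/2\le\alpha\le0$ and $\pi/2\le\alpha'\le\pi$. A finite union of such cones is the union of at most two of them: take the plane if it occurs, and otherwise the sectors with the least $\alpha$ and the greatest $\alpha'$.

Let $J$ consist of the indices selected in this way for $i=1,2,3$. Every point of $A$ near $y$ lies in $D_z$ for some $z\in J$. Thus $y\notin\mathrm{cl}\,E_J$.

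*The test $T_2$, $m=2$.* Put $z$ into $J$. Then $E_J\cap Q_z$ lies in the boundary of $Q_z$ in $R^2$, and we may assume that $y$ belongs to this boundary. Near $y$ the boundary consists of $\{y\}$ and at most two segments $(y,w]$. If the segments are short, each of these sets lies in one cell and contains no minimal point. Each is then contained in a single set $D_{z'}$, because the sets $D_{z'}$ are unions of cells. Adding these indices to $J$ gives $|J|\le4$.

*The test $T_3$, $m=2$.* Choose $\rho>0$ such that $Min$ does not meet $y-\rho e+\mathcal K$. For $i=1,2$, if $A\cap\{w:\ w_i\le y_i-\rho\}$ is nonempty, let $a^i$ be a point of this set with the least other coordinate. Let $J$ index pieces containing these points.

Let $w\in A$ and $w\succeq y-\rho e/2$. A minimal point $\eta\preceq w$ satisfies $\eta_i<y_i-\rho$ for some $i$, and then $a^i$ dominates $w$. Thus $E_J$ does not meet $y-\rho e/2+\mathcal K$, so $\mathrm{cl}\,E_J$ does not meet $y+\mathcal K$. ■

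THEOREM 4.2 *For mixed–binary problems:*

(i) *all seven properties are in $\mathbf\Pi_3^p$, and* (WP), (SDP) *are in $\mathbf\Pi_2^p$, even if $m$ is part of the input;*

(ii) (CP) *and* (OWP) *are in $\mathbf\Pi_2^p$ if $m\le3$;*

(iii) (WWP), (HS) *and* (KP) *are in $\mathbf\Pi_2^p$ if $m=2$.*

PROOF. By Propositions 2.3, 2.4 and 3.1, a property fails exactly when there are $z$ and $y\in Q_z$ as in the following table. All tests refer to $E=Min$.

| Property | Condition on $y$ |
|---|---|
| (WP) | $T_1$ holds and $y\in D_{z'}$ for some $z'$ |
| (SDP) | $y\in WMin$ and $y\in D_{z'}$ for some $z'$ |
| (CP) | $y\in WMin$ and $T_1$ fails |
| (OWP) | $T_3$ holds and $T_1$ fails |
| (WWP) | $T_3$ holds and $T_2$ fails |
| (HS) | $y\in WMin$ and $T_2$ fails |
| (KP) | $y\in WMin$ and $T_3$ fails |

For fixed $z$, the set of such $y$ is a Boolean combination of cells and of polyhedra $\mathrm{cl}\,\sigma-\mathcal K$, where $\sigma$ is a cell. By (A), these polyhedra are defined by inequalities of polynomial size. By (B), we may therefore take $y$ rational and of polynomial size.

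By Lemma 3.2 and its proof, every clause of the table is in $\mathbf\Sigma_2^p$, except for the clauses "$T_i$ fails", which are in $\mathbf\Pi_2^p$. This proves (i).

In the cases covered by Proposition 4.1, "$T_i$ fails" is equivalent to "there is $J$ with $|J|\le6$ such that $T_i$ fails for $E_J$". By Lemma 3.2 this condition is in $\mathbf\Sigma_2^p$. Together with Remark 2.5 this proves (ii) and (iii). ■

## 5. Completeness results

We use the following problems, in which $\varphi$ is a Boolean formula and $a,b,c$ are strings of bits. Deciding $\forall a\,\exists b\ \varphi(a,b)$ is $\mathbf\Pi_2^p$–complete, and deciding $\forall a\,\exists b\,\forall c\ \varphi(a,b,c)$ is $\mathbf\Pi_3^p$–complete, see Stockmeyer 1976 and Wrathall 1976. We identify strings with nonnegative integers.

A standard linearization lets us prescribe the pieces.

LEMMA 5.1 *Let a Boolean circuit compute, from a string $\zeta$, three points $v_1(\zeta),v_2(\zeta),v_3(\zeta)\in Z^m$ written in binary. One can construct in polynomial time a mixed–binary problem with data in $\{0,\pm1,\pm2\}$ whose nonempty pieces are the sets $\mathrm{conv}\{v_1(\zeta),v_2(\zeta),v_3(\zeta)\}$, up to a common translation and a common positive factor.*

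PROOF. After a translation, the $j$-th coordinate of $v_i$ is $\sum_{k=1}^l2^{k-1}\beta_{ijk}$, where the $\beta_{ijk}$ are output bits.

Introduce a binary variable for each input and each gate. Negation is a linear equation. Conjunction $\gamma=\alpha\alpha'$ is expressed by

$$\gamma\le\alpha,\qquad\gamma\le\alpha',\qquad\gamma\ge\alpha+\alpha'-1 .$$

These inequalities also force $\gamma=\alpha\alpha'$ when $\alpha$ is binary and $\alpha',\gamma\in[0,1]$. Hence we may introduce continuous variables $\lambda_i$ with $\lambda_1+\lambda_2+\lambda_3=1$, together with the products $\gamma_{ijk}=\beta_{ijk}\lambda_i$.

Finally, let $h_{j0}=0$ and $2h_{jk}=h_{j,k-1}+\sum_i\gamma_{ijk}$. Then $h_{jk}\in[0,1]$, and $f=(h_{1l},\dots,h_{ml})$ equals $2^{-l}\sum_i\lambda_iv_i(\zeta)$. ■

In each reduction we describe, for every $a$, a **configuration** $G_a$ of points, segments and triangles with integer vertices. All configurations lie in a cube $[-\rho,\rho]^m$, where $\rho$ is an integer of polynomial size. We translate $G_a$ by $3\rho a(1,-1,0,\dots,0)$ and take all the translated sets as pieces.

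Points of different translated configurations are incomparable. By the criteria of Sections 2 and 3, the resulting problem has a given property if and only if every $G_a$ has it.

Lemma 5.1 applies with $\zeta$ consisting of the variables of $\varphi$ and the type of the piece. Some pieces are included only for one value of $\varphi$. For the other value, the circuit repeats a piece that is always present.

PROPOSITION 5.2 *For $m=2$ all seven properties are $\mathbf\Pi_2^p$–hard.*

PROOF. Let $G_a$ contain the segment $[(0,3),(1,2)]$ and the triangle with vertices $(1,0),(1,2),(2,0)$. For each $b$ satisfying $\varphi(a,b)$, add the point $(-1,-1)$.

If this point is present, it is the only weakly minimal point, and all the properties hold.

Otherwise $\mathrm{cl}\,Min$ consists of the segment and the point $(1,0)$. The point $(1,1)\preceq(1,2)$ violates (OWP), and the weakly minimal point $(2,0)$ violates (KP). By Remark 2.5 all the properties fail. ■

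We now turn to three quantifiers. Let $b$ range over $\{0,\dots,B-1\}$, where $B\ge2$. For fixed $a$, call $b$ **blocked** if $\varphi(a,b,c)$ is false for some $c$, and **free** otherwise. The quantified formula is true exactly when every $a$ has a free $b$. A piece that is to be present for blocked $b$ is produced by each $c$ falsifying $\varphi(a,b,c)$.

Put $R=3B+1$ and define in $R^3$

$$\begin{aligned}
T&=\{t(-1,s,R-s):\ 0\le t\le1,\ 1\le s\le3B\},\\
I_b&=\{t(-1,3b,R-3b-4):\ 0\le t\le2\}.
\end{aligned}$$

All these points have nonnegative second and third coordinates. Let $I$ be the union of the segments $I_b$ with $b$ blocked. Let $T^\circ$ consist of the points of the triangle $T$ for which $t>0$ and $s$ lies in no interval $[3b,3b+4]$ with $b$ blocked.

LEMMA 5.3

(i) *The sets $T$ and $I\cup\{0\}$ are antichains, and no point of $T$ dominates a point of $I$.*

(ii) *The set $T^\circ$ does not meet $I+\mathcal K$.*

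(iii) *Every nonzero point of $T\setminus\mathrm{cl}\,T^\circ$ is strictly dominated by a point of $I$.*

(iv) *If some $b$ is free, then $0\in\mathrm{cl}\,T^\circ$. Otherwise $T^\circ=\emptyset$.*

PROOF. (i) The functional $Ry_1+y_2+y_3$ vanishes on $T$. The functional $(R-4)y_1+y_2+y_3$ vanishes on $I\cup\{0\}$ and is nonnegative on $T$. Both have positive coefficients.

(ii) Suppose that $t>0$ and $t'(-1,3b,R-3b-4)\preceq t(-1,s,R-s)$. The first coordinate gives $t'\ge t$. The other two then give $3b\le s\le3b+4$.

(iii) Let $t>0$. If $3b<s<3b+4$ for a blocked $b$, then any $t'$ slightly greater than $t$ makes all three of the preceding coordinate inequalities strict.

Suppose that $s$ lies in no such open interval. The endpoints of the intervals are pairwise distinct and differ from $1$ and $3B$. Hence $s$ is a limit of numbers in $[1,3B]$ lying outside all the blocked closed intervals. The point then belongs to $\mathrm{cl}\,T^\circ$.

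(iv) The $B$ intervals cover $[1,3B]$, and $3b+2$ belongs only to the interval with index $b$. ■

PROPOSITION 5.4 *For $m=3$,* (WWP) *and* (HS) *are $\mathbf\Pi_3^p$–hard.*

PROOF. Let $G_a$ consist of $T$, the segments $I_b$ with $b$ blocked, and the point $d=(0,0,-1)$.

The point $d$ is minimal. It dominates $0$, but no point with a negative first coordinate. By Lemma 5.3, all points of $T^\circ$ and of $I\setminus\{0\}$ are minimal, and

$$T\cap WMin\subset\mathrm{cl}\,T^\circ\cup\{0\}.$$

If some $b$ is free, then $0\in\mathrm{cl}\,T^\circ$. Every piece $Q$ then satisfies $Q\cap WMin\subset\mathrm{cl}\,(Q\cap Min)$. Hence (HS) and (WWP) hold.

If every $b$ is blocked, then $T\cap Min=\emptyset$, while $0\in T\cap\mathrm{cl}\,Min$. By Proposition 3.1, (WWP) fails, and so does (HS). ■

In the negative instances of this reduction, no minimal solution has a binary part corresponding to the piece $T$. Thus a feasible point at distance $1$ from $S$ belongs to $\Pi(\varepsilon)$ for every $\varepsilon\in\mathrm{int}\,\mathcal K$.

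This failure is invisible in the objective space, because the blocking segments themselves supply minimal points near $0$. A fourth criterion moves them away.

PROPOSITION 5.5 *For $m=4$,* (CP) *and* (OWP) *are $\mathbf\Pi_3^p$–hard.*

PROOF. Let $G_a$ consist of $T\times\{0\}$, the segments $I_b\times\{-1\}$ with $b$ blocked, the point $(0,0,0,-1)$, and the segment from $y'=(0,0,0,1)$ to $(1,-1,0,1)$.

The last segment is an antichain, and its points other than $y'$ are the only points with a negative second coordinate. Hence it lies in $\mathrm{cl}\,Min$. By Lemma 5.3, the points with fourth coordinate $-1$ and the points of $T^\circ\times\{0\}$ are minimal, and

$$WMin\subset\mathrm{cl}\,Min\cup\{0\}.$$

If some $b$ is free, then $0\in\mathrm{cl}\,Min$. Hence (CP) and (OWP) hold.

If every $b$ is blocked, then $T\times\{0\}$ contains no minimal point. The other pieces are at distance at least $1$ from $0$, so $0\notin\mathrm{cl}\,Min$. Since $0\preceq y'\in\mathrm{cl}\,Min$, (OWP) fails, and so does (CP). ■

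PROPOSITION 5.6 *For $m=3$,* (KP) *is $\mathbf\Pi_3^p$–hard.*

PROOF. Put $q_b=(3b,3(B-b),0)$. Let $G_a$ consist of the points $0$ and $d=(-1,-1,0)$, the segments $[q_b,q_b+(1,1,-1)]$ for all $b$, and the points $q_b-(1,1,2)$ for blocked $b$.

Points associated with different $b$ are incomparable, as their first two coordinates show. If $b$ is blocked, the point $q_b-(1,1,2)$ is minimal and strictly dominates the whole segment with index $b$. If $b$ is free, all points of this segment except $q_b$ are minimal.

The point $d$ is minimal, and it is the only point dominating $0$. It does not do so strictly. Therefore $WMin=\mathrm{cl}\,Min\cup\{0\}$.

The points of $\mathrm{cl}\,Min\cap\mathcal K$ are exactly the $q_b$ with $b$ free. Thus (KP) holds if and only if some $b$ is free. ■

Combining these propositions with Theorem 4.2 and Remark 2.5, we obtain the main result.

THEOREM 5.7 *Consider mixed–binary problems with a fixed number $m\ge2$ of criteria.*

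(i) (WP) *and* (SDP) *are $\mathbf\Pi_2^p$–complete.*

(ii) (CP) *and* (OWP) *are $\mathbf\Pi_2^p$–complete for $m=2,3$ and $\mathbf\Pi_3^p$–complete for $m\ge4$.*

(iii) (WWP), (HS) *and* (KP) *are $\mathbf\Pi_2^p$–complete for $m=2$ and $\mathbf\Pi_3^p$–complete for $m\ge3$.*

*The statements remain true for data in $\{0,\pm1,\pm2\}$. If $m$ is part of the input, the classification is that for $m\ge4$.*

REMARK 5.8 Unless the polynomial hierarchy collapses to its second level, weak well–posedness with three criteria cannot be reduced in polynomial time to well–posedness of another mixed–binary problem, whatever its number of criteria. Under the same proviso, for $m=3$ the one–sided property (KP) is harder to check than upper Hausdorff continuity of $\mathcal P$ itself.

## 6. Linear and convex problems

Without binary variables, two criteria can be used to run through all truth assignments. We use the tent map $\tau(t)=\min\{2t,2-2t\}$ on $[0,1]$. The function $G$ below is, up to a linear term, the sawtooth approximation of $t^2$ used by Yarotsky 2017. The idea of hiding a hard search along a long path in a linear program appears in Disser, Skutella 2019.

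Let $\varphi$ be a formula in conjunctive normal form with $n\ge1$ variables, no variable occurring twice in a clause. For $t_0,\dots,t_n\in[0,1]$ put

$$\alpha_k=2t_{k-1}-t_k,\qquad\beta_k=2-2t_{k-1}-t_k\qquad(k=1,\dots,n).$$

Associate $\alpha_k$ with the $k$-th variable and $\beta_k$ with its negation. Let $F$ be the polytope of points $(t_0,\dots,t_n,s)\in[0,1]^{n+2}$ such that all $\alpha_k,\beta_k$ are nonnegative and, for each clause, $s$ does not exceed the sum of the numbers associated with its literals. Define

$$d_k=\min\{\alpha_k,\beta_k\}=\tau(t_{k-1})-t_k,\qquad\Delta=\sum_{k=1}^nd_k,$$

$$g=-\sum_{k=1}^n4^{-k}t_k,\qquad G(t)=-\sum_{k=1}^n4^{-k}\tau^k(t).$$

We call $o(t)=(t,\tau(t),\dots,\tau^n(t))$ the **orbit** of $t$. We have $(o(t),0)\in F$ for all $t\in[0,1]$. On $F$, the equality $\Delta=0$ holds exactly when $(t_0,\dots,t_n)$ is an orbit.

LEMMA 6.1

(i) *On $F$ we have $|t_n-\tau^n(t_0)|\le2^{n-1}\Delta$ and $g\ge G(t_0)+4^{-n}\Delta$.*

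(ii) *$G$ is convex and Lipschitz with constant $1-2^{-n}$.*

(iii) *If $\varphi$ is unsatisfiable, then $s\le\Delta$ on $F$.*

(iv) *If $\varphi$ is satisfiable, there are $\bar t\in(0,1)$ and $s_0>0$ such that $\tau^n(\bar t)=1/2$, the map $o$ is affine near $\bar t$, and $(o(t),s_0)\in F$ for $t$ near $\bar t$.*

PROOF. (i) Let $\delta_k=\tau^k(t_0)-t_k$. Then $\delta_0=0$ and $|\delta_k-d_k|\le2|\delta_{k-1}|$. By induction,

$$|\delta_k-d_k|\le\sum_{j<k}2^{k-j}d_j .$$

This gives the first inequality, and also

$$g-G(t_0)=\sum_k4^{-k}\delta_k\ge\sum_j4^{-j}d_j\Big(1-\sum_{i=1}^{n-j}2^{-i}\Big)=\sum_j2^{-n-j}d_j\ge4^{-n}\Delta .$$

(ii) By (i), $G(t)$ is the minimum of $g$ on $F\cap\{t_0=t\}$, so $G$ is convex. The Lipschitz constant of $\tau^k$ is $2^k$, which gives the bound.

(iii) Declare the $k$-th variable true if $\alpha_k\ge\beta_k$. The number associated with a false literal of this variable is then $d_k$. A violated clause gives $s\le\Delta$.

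(iv) Fix a satisfying assignment and put $t_n=1/2$. Going backwards, put $t_{k-1}=1-t_k/2$ if the $k$-th variable is true, and $t_{k-1}=t_k/2$ otherwise. This is the orbit of $\bar t=t_0$. It lies in $(0,1)^{n+1}$, and $t_k\ne1/2$ for $k<n$, so $o$ is affine near $\bar t$. The true literal of the $k$-th variable has the associated number $2-2t_k>0$. Any sufficiently small $s_0>0$ is therefore suitable. ■

If $f$ is linear and $A_0$ is a polytope, then $Min$ and $S$ are closed. Hence (WP), (WWP) and (OWP) hold, and each of the other four properties is equivalent to $WMin=Min$.

THEOREM 6.2 *For linear problems on rational polytopes given by inequalities, the equivalent properties* (CP), (SDP), (HS), (KP) *are decidable in polynomial time if $m=2$. They are* coNP*–complete for every $m\ge3$.*

PROOF. Let $m=2$. A weakly minimal point minimizes over $A$ a nonzero functional with nonnegative coefficients, and it is minimal if both coefficients are positive. Thus $WMin=Min$ if and only if each criterion is constant on the set of minimizers of the other. This is decided by linear programming.

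For any $m$, if $WMin\setminus Min$ is nonempty, it contains a point of polynomial size, by Section 3. There is only one piece, so this point can be verified by linear programming. The problem is therefore in coNP.

For hardness, minimize on $F$ the map

$$f=(g+t_0,\ g-t_0,\ g+s).$$

The curve $\gamma(t)=(G(t)+t,\ G(t)-t,\ G(t))$ lies in $A$. By Lemma 6.1(ii), its first coordinate strictly increases and its second strictly decreases. By Lemma 6.1(i), $f\succeq\gamma(t_0)+4^{-n}\Delta e$ on $F$. Hence $Min=\gamma([0,1])$, and $\Delta=0$ on $WS$.

If $\varphi$ is unsatisfiable, then also $s=0$ on $WS$, so $WMin=Min$.

If $\varphi$ is satisfiable, then $\gamma(\bar t)+(0,0,s_0)$ is a nonminimal point of $A$. It is weakly minimal, since no point of the curve improves both of its first two coordinates. ■

For a compact convex set $A\subset R^2$ the set $Min$ is closed. Indeed, by the scalarization used above, it is the intersection of $WMin$ with the rectangle spanned by the two lexicographic minima. Problems with two linear criteria on a compact convex set are therefore well–posed.

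In $R^3$ closedness can fail, as in the classical example of Arrow, Barankin, Blackwell 1953. We now modify $F$ so that this phenomenon occurs exactly when $\varphi$ is satisfiable.

THEOREM 6.3 *Consider problems with three linear criteria whose feasible set is a rational polytope intersected with one second–order cone $\{u^2\le sv,\ s\ge0,\ v\ge0\}$ in three of the variables. For these convex problems,* (WP) *and* (WWP) *are* coNP*–hard.*

PROOF. Add to $F$ variables $r,u,v\in[0,1]$ subject to

$$r\le s,\qquad u\le s,\qquad|2t_n-1|\le u+v,\qquad u^2\le sv .$$

Put $\kappa=8^{-n}/4$ and $\hat g=g+\kappa v$, and minimize

$$f=(\hat g+t_0,\ \hat g-t_0,\ \hat g+s+r).$$

We show that (WP) holds if $\varphi$ is unsatisfiable, and that (WWP) fails otherwise.

*Suppose that $\varphi$ is unsatisfiable.* Let $\hat G(t)=G(t)+\kappa|2\tau^n(t)-1|$. Its Lipschitz constant is at most $1-2^{-n}+2^{n+1}\kappa<1$. Hence the curve

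$$\hat\gamma(t)=(\hat G(t)+t,\ \hat G(t)-t,\ \hat G(t))$$

is an antichain. It lies in $A$: take the orbit of $t$ with $s=r=u=0$ and $v=|2\tau^n(t)-1|$.

By Lemma 6.1, every feasible point satisfies $u\le s\le\Delta$, and so

$$v\ge|2\tau^n(t_0)-1|-(2^n+1)\Delta .$$

Since $(2^n+1)\kappa\le4^{-n}$, we get $\hat g\ge\hat G(t_0)$, and hence $f\succeq\hat\gamma(t_0)$. Thus $Min=\hat\gamma([0,1])$ is closed, and (WP) holds.

*Suppose that $\varphi$ is satisfiable.* Take $\bar t$ and $s_0$ from Lemma 6.1(iv). Near $\bar t$ we have $G(t)=\sigma t+c$ with $|\sigma|<1$. By convexity, $G(t)\ge\sigma t+c$ on $[0,1]$. Therefore, on the feasible set,

$$\ell:=\frac{1-\sigma}2f_1+\frac{1+\sigma}2f_2-c=\hat g-\sigma t_0-c\ \ge\ 4^{-n}\Delta+\kappa v .\qquad(*)$$

For small $\theta>0$, let $x_\theta$ consist of the orbit near $o(\bar t)$ with $2t_n-1=\theta$, together with

$$s=s_0,\qquad r=0,\qquad u=\theta,\qquad v=\theta^2/s_0 .$$

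This point is feasible, and $\ell(x_\theta)=\kappa\theta^2/s_0$. Choose $x'_\theta\in S$ with $f(x'_\theta)\preceq f(x_\theta)$, and mark its coordinates with primes. In the estimates below the instance is fixed and $\theta\to0$.

We have $0\le\ell(x'_\theta)\le\ell(x_\theta)$. By $(*)$, this gives $v'\le\theta^2/s_0$ and $\Delta'=O(\theta^2)$. Both weights in $\ell$ are positive, so the values of $f_1$ and $f_2$ at the two points differ by $O(\theta^2)$. The same is then true of $t_0=(f_1-f_2)/2$.

By Lemma 6.1(i), $2t'_n-1=\theta+O(\theta^2)$. Hence $u'\ge\theta-O(\theta^2)$. The cone constraint gives

$$s'\theta^2/s_0\ge s'v'\ge u'^2,$$

and so $\liminf s'\ge s_0$.

Every minimal solution has $r=0$, since lowering $r$ preserves feasibility and lowers only $f_3$. Thus a cluster point $\bar x\in\mathrm{cl}\,S$ of the points $x'_\theta$ has $\bar s\ge s_0$ and $\bar r=\bar u=\bar v=0$.

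Replace the coordinates $(s,r)$ of $\bar x$ by $(\bar s/2,\bar s/2)$. The new point is feasible and has the same image $f(\bar x)\in\mathrm{cl}\,Min$, so it lies in $L$. Its distance from $S$ is at least $s_0/2$. By Proposition 2.3, (WWP) fails. ■

Theorem 6.3 gives a lower bound only. We do not determine the exact complexity for problems with conic constraints.
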